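# Empirical-bias estimation of growing order for local polynomial regression, and the minimax risk over Gevrey classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruppert's empirical-bias method estimates the bias of a local polynomial fit by regressing fits at several bandwidths on powers of the bandwidth. His theory covers univariate local linear regression with at most three bias terms. We find the asymptotic variance of the estimated coefficients when the number of even powers in the model is arbitrary and, for infinitely smooth functions, may grow with the sample size $n$. The results hold at interior points, for a range of power-law bandwidth grids, in any dimension and for any derivative.

Suppose that the regression function lies in a known Gevrey class and that the design density is locally as smooth. The estimator of growing order then has mean squared error of order $n^{-1}$ times a power of $\log n$, which is the minimax rate under normal errors. Suppose also that the kernel is $(1-|u|^2)_+^\mu$ and that the degree exceeds the order of the derivative by at most one. Then there is a grid on which ordinary least squares is asymptotically minimax among all estimators, including the constant. For univariate local linear regression with the Epanechnikov kernel this grid is $h_j\propto j^{1/5}$. Equal spacing, with the same order and largest bandwidth, multiplies the risk for the leading bias coefficient by 22.

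**Key words and phrases.** Bandwidth design, derivative estimation, equivalent kernel, Mellin transform, minimax constant, Richardson extrapolation.

**Short title.** Empirical bias of growing order.

## 1 Introduction

Consider observations from the regression model

$$Y_i=m(X_i)+\sigma(X_i)\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $X_i\in\mathbb R^d$ has density $f$. We work at one point, which we take to be the origin. Let $k$ be a multi-index of order $\kappa$, and let $p\ge\kappa$.

Write $U(u)$ for the vector of monomials of degree at most $p$. Let $\mathbf e$ be the vector for which $\mathbf e^\top\beta=\partial^k(\beta^\top U)(0)$. With kernel $K$ and bandwidth $h$, the local polynomial estimator of $m^{(k)}(0)$ is $\widehat m^{(k)}(h)=h^{-\kappa}\mathbf e^\top\widehat\beta(h)$, where

$$\widehat\beta(h)=M_n(h)^{-1}\frac1{nh^d}\sum_i (KU)(X_i/h)\,Y_i,\qquad M_n(h)=\frac1{nh^d}\sum_i(KUU^\top)(X_i/h). \tag{2}$$

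Our expectations are unconditional. To make them finite, we set $\widehat\beta(h)=0$ if $M_n(h)$ has an eigenvalue below $1/n$.

Ruppert (1995) proposed to estimate the bias of $\widehat m^{(k)}(h)$ by fitting a polynomial in $h$ to its values on a grid of bandwidths. The attraction is that no local polynomial of degree above $p$ is needed. His Theorem 2 gives the variance and the order of the bias of the fitted coefficients for $d=p=1$, $\kappa=0$, a fixed number of bandwidths and at most three bias terms. For the coefficient $bc_2$ of $h^2$, it leads to mean squared errors of order $n^{-4/9}$ or, with three terms, $n^{-6/11}$. It does not determine where the bandwidths should be placed, or how much is lost by using only fits of low degree.

Related work has mostly concerned the intercept of this regression. Combining bandwidths to cancel bias goes back to Schucany and Sommers (1977). Cheng, Huang, Liu, and Peng (2018) regress local linear fits on $h^2$. Okuno and Shimodaira (2020) extrapolate nearest neighbour estimates using any fixed number of even powers and obtain optimal rates. Chang and Braun (2026) reduce the bias of local linear derivative estimates to any fixed order by data sharpening. Ascoli (2018) lets the order of extrapolation grow in density estimation, but his calculation does not track the dependence of the variance on the order.

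Exact minimax constants over classes of analytic or infinitely differentiable functions are known from Golubev and Levit (1996) and Lepski and Levit (1998). They are attained there by kernels constructed for the purpose in the Fourier domain. McMurry and Politis (2008) use kernels of infinite order in regression.

This paper shows that the empirical-bias regression itself can attain such a constant. The results are as follows.

1. We find the variance and limit distribution of each fixed coefficient when the number of terms is fixed, and also when it grows if $m$ and $f$ are smooth (Theorem 1).
2. For every fixed number of terms we give the bias and variance constants under finite smoothness (Theorem 2).
3. With a growing number of terms we find the exact maximum risk over a Gevrey class, provided $f$ is locally as smooth as $m$. Under normal errors it is a finite multiple $\mathcal E$ of a lower bound valid for all estimators (Theorem 3).
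4. If $K(u)=(1-|u|^2)_+^\mu$ and $p\le\kappa+1$, then $\mathcal E=1$ for exactly one of the grid exponents considered (Theorem 4).

For example, take Ruppert's setting with the Epanechnikov kernel. Under the conditions of Theorem 3, ordinary least squares on the bandwidths $h_j=H(j/J)^{1/5}$ gives

$$\sup_m E(\widehat{bc}_2-bc_2)^2\sim\frac{\sigma^2(0)}{500\,\pi\, n f(0)}\Big(\frac{\log n}{2\gamma}\Big)^{5/r},$$

where $\gamma>0$ and $0<r<1$ index the class. With normal errors, no estimator based on the full data has a smaller constant.

The lower bound is a standard argument in the tradition of the papers of Golubev, Lepski and Levit. The contribution is the analysis of the empirical-bias estimator of growing order and the identification of the efficient grid. We treat interior points only, and we omit the odd powers of $h$, whose coefficients vanish there.

## 2 The algorithm

### 2.1 The bias coefficients

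The population versions of (2) are

$$M(h)=\int (KUU^\top)(u)f(hu)\,du,\qquad \beta(h)=M(h)^{-1}\int (KU)(u)\,m(hu)f(hu)\,du .$$

Put $g(h)=\mathbf e^\top\beta(h)$ and $\theta(h)=h^{-\kappa}g(h)$. These are defined for small $h$ of either sign.

Our kernels are even, so the substitution $u\mapsto-u$ shows that $\theta$ is even. The fit reproduces polynomials of degree $p$, so $g(h)=h^\kappa m^{(k)}(0)+O(h^{p+1})$ for smooth $m$. Hence, as far as the smoothness of $m$ and $f$ allows,

$$\theta(h)=b_0+b_1h^2+b_2h^4+\cdots,\qquad b_0=m^{(k)}(0). \tag{3}$$

In Ruppert's notation, $b_s=bc_{2s}$.

We fix $s\ge0$ and study the estimation of $b_s$. Throughout,

$$q=\kappa+2s,\qquad a=\kappa+d/2,\qquad\text{so that}\quad 2q+d=4s+2a .$$

Let $L=\mathbf e^\top(\int KUU^\top)^{-1}UK$ be the equivalent kernel of the fit. Since $b_s$ is the coefficient of $h^q$ in $g$, it is a linear combination of the derivatives of $m$ at $0$ of order at most $q$. The part of order exactly $q$ is $S(\partial)m(0)$, where

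$$S(\xi)=\frac1{q!}\int L(u)(\xi\cdot u)^q\,du. \tag{4}$$

### 2.2 Estimating the coefficients

Choose a largest bandwidth $H$, an order $t\ge\max(s,1)$, an exponent $\lambda>0$, and nodes $0=z_0<z_1<\dots<z_J=1$. Put

$$\alpha_j=z_j^{1/(2\lambda)},\qquad h_j=\alpha_jH,\qquad \Delta=\max_j(z_j-z_{j-1}).$$

The estimates $\widehat b_0,\dots,\widehat b_t$ minimize

$$\sum_{j=1}^J(z_j-z_{j-1})\Big\{\widehat m^{(k)}(h_j)-\sum_{l=0}^t b_lh_j^{2l}\Big\}^2. \tag{5}$$

The main case is $z_j=j/J$. Then (5) is ordinary least squares on the grid $h_j=H(j/J)^{1/(2\lambda)}$. One may instead keep a geometric grid, as in Ruppert's implementation. The weights in (5) are then proportional to $h_j^{2\lambda}$ for $j\ge2$.

There are nonrandom numbers $c_j$ such that

$$\widehat b_s=H^{-2s}\sum_jc_j\,\widehat m^{(k)}(h_j),\qquad \sum_jc_j\alpha_j^{2l}=1\{l=s\}\quad(0\le l\le t). \tag{6}$$

The population counterpart of $\widehat b_s$ is $\bar b_s=H^{-2s}\sum_jc_j\theta(h_j)$.

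### 2.3 Assumptions

The following hold throughout. The letter $C$ denotes a constant that may change from line to line.

**(A)** The pairs $(X_i,\epsilon_i)$ are iid. The error $\epsilon_i$ is independent of $X_i$ and has mean 0 and variance 1. Near the origin, $m$, $f$ and $\sigma$ are continuous, and $f$ and $\sigma$ are positive.

**(K)** The kernel is nonnegative, bounded, even, supported in the unit ball, and has positive integral. For some $\mu\ge0$, all unit vectors $\omega$, all real $\tau$, and $l=0,\dots,2p$,

$$\Big|\int_0^1K(\rho\omega)\rho^{\,l+d/2-1+2i\tau}d\rho\Big|\le C(1+|\tau|)^{-\mu-1}.$$

**(G)** The exponent $\lambda$ is fixed and $a/2<\lambda<a+\mu+3/2$. As $n\to\infty$, for some $c>0$,

$$H\to0,\qquad nH^d\ge n^c,\qquad t^A\Delta\to0,\qquad \log(1/z_1)=o(\log n),$$

where $A$ is the constant in Lemma 1.

Integration by parts shows that the inequality in (K) holds with $\mu=0$ whenever $K$ is nonincreasing along rays. For $K=(1-|u|^2)_+^\mu$ the integral is a beta function, and the inequality holds with the same $\mu$ by Stirling's formula.

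For ordinary least squares, the last two conditions in (G) say that $J/t^A\to\infty$ and $J=n^{o(1)}$. In general $z_1\le\Delta$, so (G) implies that $t$ and $1/\alpha_1$ are both $n^{o(1)}$.

## 3 Asymptotic Theory of Bias Estimation

### 3.1 The least squares weights

Let $\Pi$ be the distribution on $(0,1)$ with density $\lambda v^{\lambda-1}$. Let $P$ be the polynomial of degree at most $t$ such that $\int P(v)v^l\,d\Pi=1\{l=s\}$ for $0\le l\le t$. For $\operatorname{Re}y>-\lambda$,

$$\int P(v)v^y\,d\Pi(v)=\prod_{0\le l\le t,\ l\ne s}\frac{y-l}{s-l}\ \prod_{l=0}^t\frac{s+\lambda+l}{y+\lambda+l}. \tag{7}$$

Indeed, after multiplication by $\prod_l(y+\lambda+l)$ both sides are polynomials of degree at most $t$, and they agree at $y=0,\dots,t$. This device is classical in the theory of Müntz polynomials; see Borwein, Erdélyi, and Zhang (1994).

Let $B_t$ be the value of (7) at $y=t+1$, and let $D_t(\tau)$ be its value at $y=-a/2+i\tau$. The discrete analogue of $D_t$ is

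$$D(\tau)=\sum_jc_j\alpha_j^{-a+2i\tau}.$$

Write $\nu=\lambda-a$ and $w=a/2+i\tau$, and let $(x)_l$ denote the rising factorial. The range of $\lambda$ in (G) allows us to fix $\varsigma$ with $\max(0,\nu-1)<\varsigma<\mu+1/2$.

**Lemma 1** *(a) For all $t$ and $\tau$, $|D_t(\tau)|\le Ct^{2s+a}(1+|\tau|)^\varsigma$. As $t\to\infty$,*

$$t^{-2s-a}|D_t(\tau)|\to D_\infty(\tau):=\frac{1}{s!\,\Gamma(s+\lambda)}\Big|\frac{\Gamma(w+\nu)}{(w+s)\Gamma(w)}\Big|.$$

*(b) There is a constant $A$, depending only on $a,s,\lambda,\mu$, with the following property. If $t^A\Delta\to0$, then (5) eventually has a unique minimizer, and*

$$\sum_j|c_j|\alpha_j^{-a}\le Ct^C,\qquad \sup_\tau\frac{|D(\tau)-D_t(\tau)|}{(1+|\tau|)^{\varsigma}}\to0,\qquad \sum_jc_j\alpha_j^{2t+2}-B_t\to0 .$$

*Proof.* (a) At $y=-a/2+i\tau$ we have $|y-l|=|w+l|$ and $y+\lambda=w+\nu$. So (7) gives

$$|D_t(\tau)|=\frac{(s+\lambda)_{t+1}}{s!\,(t-s)!}\,\Big|\frac{\Gamma(w+\nu)}{(w+s)\Gamma(w)}\Big|\,\Big|\frac{\Gamma(w+t+1)}{\Gamma(w+t+1+\nu)}\Big|. \tag{8}$$

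The first factor is asymptotic to $t^{2s+\lambda}/\{s!\,\Gamma(s+\lambda)\}$. For fixed $\tau$, the last is asymptotic to $t^{-\nu}$. This proves the limit.

Since $\nu>-a/2$, Stirling's formula gives $|\Gamma(z+\nu)/\Gamma(z)|\asymp(1+|z|)^\nu$ uniformly on $\operatorname{Re}z\ge a/2$. Hence

$$|D_t(\tau)|\le Ct^{2s+\lambda}(1+|\tau|)^{\nu-1}(t+|\tau|)^{-\nu}\le Ct^{2s+a}(1+|\tau|)^{\max(\nu,0)-1}.$$

(b) For $z\in(0,1)$, let $\bar z$ be the smallest node that is at least $z$. If $z$ is uniform, then $z^{1/\lambda}$ has law $\Pi$. Let $\Pi_J$ be the law of $\bar z^{1/\lambda}$. The two distribution functions differ by at most $\Delta$, so

$$\Big|\int F\,d(\Pi_J-\Pi)\Big|\le\Delta\|F'\|_\infty. \tag{9}$$

Let $Q$ be a polynomial of degree at most $t$ on $[0,1]$. Markov's inequality gives $\|Q'\|_\infty\le2t^2\|Q\|_\infty$. Thus $|Q|\ge\|Q\|_\infty/2$ on an interval of length $1/(4t^2)$, and therefore $\|Q\|_\infty\le Ct^C\|Q\|_{L^2(\Pi)}$.

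The polynomial $P$ represents the functional $Q\mapsto Q^{(s)}(0)/s!$ in $L^2(\Pi)$. By the two inequalities just given, $\|P\|_\infty+\|P'\|_\infty\le Ct^C$.

Apply (9) to products of two polynomials of degree at most $t$. It shows that the Gram operator of $\Pi_J$ relative to $\Pi$ is within $Ct^C\Delta$ of the identity. For large $A$ it is therefore eventually invertible. The polynomial $P_J$ that represents the same functional in $L^2(\Pi_J)$ then satisfies

$$\|P_J-P\|_\infty\le Ct^C\Delta. \tag{10}$$

The least squares weights are $c_j=(z_j-z_{j-1})P_J(\alpha_j^2)$. The last assertion of (b) follows from (9) and (10). Put $\delta=1-a/(2\lambda)$, which lies in $(0,1)$. Since $\bar z\ge z$,

$$\sum_j|c_j|\alpha_j^{-a}\le\|P_J\|_\infty\int_0^1\bar z^{\,\delta-1}dz\le Ct^C .$$

Next let $F(z)=P(z^{1/\lambda})z^{(-a/2+i\tau)/\lambda}$, so that $D_t(\tau)=\int_0^1F(z)\,dz$. By (10), $D(\tau)$ is within $Ct^C\Delta$ of $\int_0^1F(\bar z)\,dz$. We have

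$$|F(z)|\le Ct^Cz^{\delta-1},\qquad |F'(z)|\le Ct^C(1+|\tau|)z^{\delta-2}.$$

Use the first bound on $(0,\Delta)$ and the second on $(\Delta,1)$, or else use the first everywhere. This gives

$$|D(\tau)-D_t(\tau)|\le Ct^C\min\{1,(1+|\tau|)\Delta^\delta\}\le Ct^C\Delta^{\delta\min(\varsigma,1)}(1+|\tau|)^\varsigma .$$

The remaining assertion follows on taking $A$ large enough. ∎

### 3.2 The variance

For a bounded function $W$ supported in the unit ball, define

$$\phi_W(\tau)=\int_{|\omega|=1}\Big|\int_0^1W(\rho\omega)\rho^{\,d/2-1+2i\tau}d\rho\Big|^2d\omega .$$

When $d=1$, the outer integral is a sum over $\omega=\pm1$. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R^d)$. Plancherel's theorem in the variable $\log\rho$ gives, for arbitrary complex weights $c_j$ and the corresponding $D$,

$$\Big\|\sum_jc_j\alpha_j^{-\kappa-d}W(\cdot/\alpha_j)\Big\|^2=\frac1\pi\int|D(\tau)|^2\phi_W(\tau)\,d\tau. \tag{11}$$

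If $W$ is $K$ times a polynomial of degree at most $2p$, then (K) and the choice of $\varsigma$ give

$$\int(1+|\tau|)^{2\varsigma}\phi_W(\tau)\,d\tau<\infty. \tag{12}$$

Define

$$V_t=\frac1\pi\int|D_t|^2\phi_L\,d\tau,\qquad V_\infty=\frac1\pi\int D_\infty^2\,\phi_L\,d\tau .$$

Both are positive and finite. By Lemma 1(a) and dominated convergence,

$$V_t\sim V_\infty\,t^{2q+d}\qquad(t\to\infty). \tag{13}$$

**Theorem 1** *Suppose either that $t$ is fixed, or that $t\to\infty$ and $m$ and $f$ are infinitely differentiable near the origin. Put*

$$\sigma_n^2=\frac{\sigma^2(0)\,V_t}{nf(0)H^{2q+d}}.$$

*Then*

$$E(\widehat b_s-\bar b_s)=o(\sigma_n),\qquad E(\widehat b_s-\bar b_s)^2\sim\sigma_n^2,\qquad (\widehat b_s-\bar b_s)/\sigma_n\to N(0,1)\ \text{in distribution}.$$

*The first two statements are uniform over any family of functions $m$ whose derivatives of each order $0,1,2,\dots$ are uniformly bounded on a fixed neighbourhood of the origin.*

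*Proof. Step 1: linearizing one fit.* Let $h_1\le h\le H$. By (G), $nh^d\ge n^{c/2}$ for large $n$. Put

$$Z(h)=\frac1{nh^d}\sum_i(KU)(X_i/h)\{Y_i-U(X_i/h)^\top\beta(h)\}.$$

It has mean zero by the definition of $\beta(h)$. Write $Z=Z'+Z''$, where $Z''$ collects the terms containing the $\epsilon_i$.

The entries of $M_n-M$ and of $Z'$ are averages of independent centred variables. These are bounded by $Ch^{-d}$ and have variance at most $Ch^{-d}$. The entries therefore have fourth moments at most $C(nh^d)^{-2}$. Also

$$E(|Z''|^2\mid X_1,\dots,X_n)\le C\operatorname{tr}(M_n)/(nh^d).$$

For small $h$, the eigenvalues of $M(h)$ exceed some $2c_0>0$. On the event $\|M_n-M\|\le c_0$,

$$\widehat\beta-\beta-M^{-1}Z=(M_n^{-1}-M^{-1})Z ,$$

and the norm of the right side is at most $C\|M_n-M\|\,|Z|$.

By Bernstein's inequality, the complementary event has probability at most $C\exp(-nh^d/C)$. On it, the second moment of the left side given the design is at most $Cn^2h^{-2d}$, because of the convention following (2). Combining these bounds,

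$$E|\widehat\beta(h)-\beta(h)-M(h)^{-1}Z(h)|^2\le C(nh^d)^{-2}. \tag{14}$$

*Step 2: combining the fits.* Substitute (14) into (6). The total remainder has root mean square at most

$$CH^{-2s}\sum_j|c_j|h_j^{-\kappa}(nh_j^d)^{-1}\le n^{o(1)}H^{-q}(nH^d)^{-1}=o(\sigma_n).$$

Up to this remainder, $\widehat b_s-\bar b_s$ equals

$$\frac1{nH^{q+d}}\sum_i\big\{G_n(X_i/H)\sigma(X_i)\epsilon_i+N_n(X_i/H)\big\}. \tag{15}$$

Since $U^\top\beta(0)=m(0)$, the two functions here are

$$G_n(u)=\sum_jc_j\alpha_j^{-\kappa-d}\,\mathbf e^\top M(h_j)^{-1}(KU)(u/\alpha_j),$$

$$N_n(u)=G_n(u)\{m(Hu)-m(0)\}-\sum_jc_j\alpha_j^{-\kappa-d}\,\mathbf e^\top M(h_j)^{-1}(KUU^\top)(u/\alpha_j)\{\beta(h_j)-\beta(0)\}.$$

Both vanish outside the unit ball, and $EN_n(X_1/H)=0$.

Let $G=\sum_jc_j\alpha_j^{-\kappa-d}L(\cdot/\alpha_j)$. By (11), (12) and Lemma 1(b), $\|G\|=V_t^{1/2}+o(1)$.

*Step 3: the variation of $f$ and $m$ across the window.* The function $G_n-G/f(0)$ and the sum in the formula for $N_n$ each consist of a bounded number of terms of the form

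$$G_\psi=\sum_jc_j\psi(h_j)\alpha_j^{-\kappa-d}W(\cdot/\alpha_j).$$

Here $W$ is $K$ times a monomial of degree at most $2p$. The function $\psi$ is formed from entries of $M^{-1}$ and $\beta$, and $\psi(0)=0$. We claim that $\|G_\psi\|=o(V_t^{1/2})$.

If $t$ is fixed, then $\psi$ is continuous and

$$\|G_\psi\|\le\|W\|\sup_{[0,H]}|\psi|\sum_j|c_j|\alpha_j^{-a}\to0 .$$

If $t\to\infty$ this bound is too crude, because it discards the cancellation among the $c_j$. In this case $\psi$ is smooth. Let $\chi$ be a smooth function equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. The function $\chi(y)\psi(He^{y/2})$ and each of its derivatives are bounded by a constant times $He^{y/2}1\{y\le1\}$. Fourier inversion at $y=2\log\alpha_j$ therefore gives

$$\psi(h_j)=\int\alpha_j^{2i\zeta}\,\Psi(\zeta)\,d\zeta,\qquad |\Psi(\zeta)|\le CH(1+|\zeta|)^{-\varsigma-2}.$$

Lemma 1 gives $|D(\tau+\zeta)|\le Ct^{2s+a}(1+|\tau|)^\varsigma(1+|\zeta|)^\varsigma$. By Minkowski's inequality, (11) and (12),

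$$\|G_\psi\|\le\int|\Psi(\zeta)|\Big\{\frac1\pi\int|D(\tau+\zeta)|^2\phi_W(\tau)\,d\tau\Big\}^{1/2}d\zeta\le CHt^{2s+a}.$$

This is $o(V_t^{1/2})$ by (13), which proves the claim.

*Step 4: conclusion.* We now have $\|G_n\|^2\sim V_t/f(0)^2$ and $\|N_n\|^2=o(V_t)$. Hence (15) has mean zero and variance $\sigma_n^2(1+o(1))$, and the terms $N_n$ are negligible in mean square.

Moreover $\sup|G_n|\le n^{o(1)}=o\{(nH^d)^{1/2}\}$. Since the errors are iid with finite variance, Lindeberg's condition holds.

The bounds involve $m$ only through finitely many of its derivatives near the origin. This gives the uniformity. ∎

### 3.3 Fixed order

**Theorem 2** *Let $t$ be fixed, with $p\le\kappa+2t+1$. Suppose that near the origin $m$ has $\kappa+2t+2$ continuous derivatives and $f$ has $\kappa+2t+1-p$. Then*

$$E\widehat b_s-b_s=\{B_tb_{t+1}+o(1)\}H^{2(t+1-s)}+o(\sigma_n),\qquad \operatorname{Var}(\widehat b_s)\sim\sigma_n^2 .$$

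*Proof.* Subtract from $m$ its Taylor polynomial of degree $p$, which the fit reproduces. The expansion of the remainder at $hu$ starts with $h^{p+1}$. To expand $g$ to order $\kappa+2t+2$, it therefore suffices to expand $f(hu)$ and $M(h)^{-1}$ to order $\kappa+2t+1-p$. This gives

$$\theta(h)=\sum_{l\le t+1}b_lh^{2l}+o(h^{2t+2}).$$

By (6) and Lemma 1(b), $\bar b_s-b_s=\{B_tb_{t+1}+o(1)\}H^{2(t+1-s)}$. Now apply Theorem 1. ∎

Taking $H\asymp n^{-1/(4t+4+2a)}$ gives mean squared error of order $n^{-4(t+1-s)/(4t+4+2a)}$. For $d=p=s=t=1$ and $\kappa=0$, this is Ruppert's $n^{-4/9}$. The exponent approaches one as $t$ increases, while (13) shows that the variance constant grows only polynomially. It is therefore worthwhile to let $t$ grow.

### 3.4 Growing order

Fix $\gamma>0$, $0<r<1$ and $\Lambda>0$. For $\varphi(u)=\int e^{i\xi\cdot u}\tilde\varphi(\xi)\,d\xi$, put

$$\|\varphi\|_\gamma=\int e^{\gamma|\xi|^r}|\tilde\varphi(\xi)|\,d\xi,\qquad \mathcal M=\{m\text{ real}:\ \|m\|_\gamma\le\Lambda\}.$$

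This is a Gevrey class. Its members are infinitely differentiable but need not be analytic. Because $r<1$, there are cutoff functions of finite norm with arbitrarily small support: any compactly supported function of Gevrey index in $(1,1/r)$ has finite norm.

Assume that the polynomial $S$ in (4) is not identically zero. Define

$$T_n=\Big(\frac{\log n}{2\gamma}\Big)^{1/r},\qquad \Omega=\frac1{(2\pi)^d}\int_{|\xi|\le1}S(\xi)^2d\xi,$$

$$R_n=\frac{\sigma^2(0)\,\Omega\,T_n^{2q+d}}{nf(0)},\qquad \mathcal E=\frac{V_\infty}{2^{2q+d}\,\Omega}.$$

We use the tuning

$$\eta=\frac1{\log\log n},\qquad t=\lceil\eta^{-2}\log n\rceil,\qquad H=\frac{1-\eta}{1+\eta}\cdot\frac{2t}{T_n}. \tag{16}$$

Since $r<1$, $H$ tends to zero, and it does so at a logarithmic rate. Thus (G) can be met by ordinary least squares with $J$ a power of $\log n$.

**Theorem 3** *Suppose that $f$ agrees near the origin with a function of finite norm $\|\cdot\|_\gamma$. (This holds, in particular, if $f$ is real analytic there.)*

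*(a) With the tuning (16) and any nodes satisfying (G),*

$$E(\widehat b_s-b_s)^2=\mathcal ER_n(1+o(1))\qquad\text{uniformly over } m\in\mathcal M .$$

*For each $m\in\mathcal M$, $(\widehat b_s-b_s)/(\mathcal ER_n)^{1/2}\to N(0,1)$ in distribution.*

*(b) If the errors are normal, $\sigma>0$ everywhere and $f/\sigma^2$ is bounded, then*

$$\inf_{\tilde b}\ \sup_{m\in\mathcal M}E(\tilde b-b_s)^2\ge R_n(1+o(1)).$$

*The infimum is over all estimators, including those that know $f$ and $\sigma$.*

*Proof.* (a) Theorem 1 applies uniformly over $\mathcal M$. By (13) and (16), $\sigma_n^2\sim\mathcal ER_n$. It therefore suffices to show that

$$\sup_{m\in\mathcal M}|\bar b_s-b_s|=o(n^{-1/2}). \tag{17}$$

*Step 1: the spectrum of $\theta$.* Let $\mathcal B$ be the space of functions $h\mapsto\int e^{ih\zeta}\varrho(d\zeta)$ on $\mathbb R$, where $\varrho$ is a complex measure, with norm $\int e^{\gamma|\zeta|^r}|\varrho|(d\zeta)$. It is a Banach algebra because $|\zeta+\zeta'|^r\le|\zeta|^r+|\zeta'|^r$.

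If $|u|\le1$, the function $h\mapsto\varphi(hu)$ has norm at most $\|\varphi\|_\gamma$ in $\mathcal B$. Replace $f$ by its extension, which changes nothing for small $h$. Then the entries of $M(h)$ lie in $\mathcal B$. The entries of $\int(KU)(u)m(hu)f(hu)\,du$ have norm at most $C\Lambda$.

We use the weighted form of Wiener's lemma (Gelfand, Raikov, and Shilov 1964). For our weight it states the following: if $F\in\mathcal B$ has an absolutely continuous measure $\varrho$ and $1+F$ has no real zero, then $1/(1+F)\in\mathcal B$.

Let $F_0(h)=\det M(h)/\det M(0)-1$. Take a Gevrey cutoff $\chi_0$ of finite norm, with values in $[0,1]$, equal to 1 near zero, and supported where $|F_0|<1/2$. The lemma applies to $F=\chi_0F_0$. Hence $1/\det M$ agrees near zero with a member of $\mathcal B$. By Cramer's rule, on a neighbourhood of zero that does not depend on $m$,

$$g(h)=\int e^{ih\zeta}\varrho(d\zeta),\qquad\int e^{\gamma|\zeta|^r}|\varrho|(d\zeta)\le C .$$

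If $\kappa=0$, then $\theta=g$. If $\kappa\ge1$, then $g(h)=O(h^\kappa)$, and Taylor's formula gives

$$\theta(h)=\int\!\!\int_0^1\frac{(1-y)^{\kappa-1}}{(\kappa-1)!}(i\zeta)^\kappa e^{ihy\zeta}\,dy\,\varrho(d\zeta).$$

Put $T'=(1+\eta)T_n$. Since $\theta$ is even and $|y\zeta|\le|\zeta|$, in both cases $\theta(h)=\int\cos(h\zeta)\,\varrho_1(d\zeta)$ near zero, where $|\varrho_1|(\mathbb R)\le C$ and, for large $n$,

$$\int_{|\zeta|>T'}(1+|\zeta|)^{2s}|\varrho_1|(d\zeta)\le\int_{|\zeta|>T'}(1+|\zeta|)^q|\varrho|(d\zeta)\le CT_n^q\,n^{-(1+\eta)^r/2}. \tag{18}$$

Consequently $\bar b_s-b_s=\int\ell(\zeta)\,\varrho_1(d\zeta)$, where

$$\ell(\zeta)=H^{-2s}\sum_jc_j\cos(\zeta H\alpha_j)-\frac{(-1)^s\zeta^{2s}}{(2s)!}.$$

*Step 2: high frequencies.* By Lemma 1(b), $|\ell(\zeta)|\le(\log n)^C(1+|\zeta|)^{2s}$. Also $(1+\eta)^r\ge1+r\eta/2$ when $\eta\le1$. By (18), the range $|\zeta|>T'$ contributes at most

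$$(\log n)^Cn^{-1/2-r\eta/4}=o(n^{-1/2}).$$

*Step 3: low frequencies.* Let $|\zeta|\le T'$, so that $|\zeta|H\le2t(1-\eta)$. On $[-1,1]$, expand in Chebyshev polynomials:

$$\cos(\zeta Hy)=\sum_{l\ge0}d_l\,\mathsf T_{2l}(y).$$

On the ellipse with semi-axes $\cosh\eta$ and $\sinh\eta$, the left side is bounded by $\exp(|\zeta|H\sinh\eta)$. Bernstein's coefficient bound (Trefethen 2013, Theorem 8.1) gives

$$|d_l|\le2\exp(|\zeta|H\sinh\eta-2l\eta).$$

For $\eta\le1$ we have $(1-\eta)\sinh\eta-\eta\le-\eta^2/2$. Since $t\eta^2\ge\log n$, it follows that

$$|d_l|\le2n^{-1}e^{-2(l-t)\eta}\qquad(l>t).$$

By (6), the terms with $l\le t$ contribute nothing to $\ell(\zeta)$. For the others, $|\mathsf T_{2l}|\le1$ on $[-1,1]$, and the coefficient of $y^{2s}$ in $\mathsf T_{2l}$ is at most $(2l)^{2s}$ in absolute value. Hence

$$|\ell(\zeta)|\le H^{-2s}\sum_{l>t}|d_l|\Big\{\sum_j|c_j|+(2l)^{2s}\Big\}\le n^{-1}(\log n)^C .$$

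This proves (17).

(b) Put

$$m_0(u)=(2\pi)^{-d}\int_{|\xi|\le1}(-i)^qS(\xi)e^{i\xi\cdot u}d\xi .$$

Since $S$ is real and homogeneous of degree $q$, the function $m_0$ is real, and $\|m_0\|^2=S(\partial)m_0(0)=\Omega$.

Fix $\varpi\in(0,1)$, let $T=\varpi T_n$, and consider the family $m(u)=\vartheta\,m_0(Tu)$. Its norm is at most $C|\vartheta|n^{\varpi^r/2}$. It therefore lies in $\mathcal M$ for $|\vartheta|\le\vartheta_n:=\Lambda C^{-1}n^{-\varpi^r/2}$.

By Section 2.1, $b_s$ is linear in $\vartheta$ with slope $T^q(\Omega+o(1))$. By dominated convergence, the Fisher information for $\vartheta$ is

$$I_n=n\int m_0(Tu)^2\frac{f(u)}{\sigma^2(u)}\,du\sim\frac{n\,\Omega f(0)}{T^d\sigma^2(0)}.$$

Give $\vartheta$ the squared-cosine prior on $[-\vartheta_n,\vartheta_n]$. Its information is $\pi^2/\vartheta_n^2=o(I_n)$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes risk of any estimator of $b_s$ below by

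$$\frac{T^{2q}(\Omega+o(1))^2}{I_n+\pi^2/\vartheta_n^2}\sim\varpi^{2q+d}R_n .$$

Let $\varpi\uparrow1$. ∎

Thus, under the hypotheses of Theorem 3, every kernel and grid allowed by (K) and (G) gives the minimax rate. It remains to evaluate $\mathcal E$.

### 3.5 The efficient grid

The next result covers the uniform, Epanechnikov, biweight and triweight kernels. Its condition on $p$ includes local linear estimation of $m$ and local quadratic estimation of the gradient.

**Theorem 4** *Let $K(u)=(1-|u|^2)_+^\mu$ with $\mu\ge0$, and let $p\in\{\kappa,\kappa+1\}$. Put*

$$\lambda_*=a+\mu+1,\qquad F(z)=\frac{\Gamma(z+\lambda-a)}{\Gamma(z+\mu+1)}.$$

*(a) We have $S(\xi)=\xi^k|\xi|^{2s}/\{4^ss!\,(\lambda_*)_s\}$ and*

$$\mathcal E=\frac1{F(a+s)^2}\int|F(a/2+i\tau)|^2\,\frac{s+a/2}{\pi\{(s+a/2)^2+\tau^2\}}\,d\tau. \tag{19}$$

*Moreover $\mathcal E\ge1$, with equality if and only if $\lambda=\lambda_*$. Hence, under the hypotheses of both parts of Theorem 3, the minimax risk is $R_n(1+o(1))$, and ordinary least squares attains it on the grid*

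$$h_j=H\,(j/J)^{1/(d+2\kappa+2\mu+2)},\qquad j=1,\dots,J. \tag{20}$$

*(b) Let $\lambda=\lambda_*$. For every $t\ge\max(s,1)$ we have $V_t=\|G_t\|^2$, where $G_t$ is the equivalent kernel for estimating $S(\partial)m(0)$ by one local polynomial fit of degree $\kappa+2t+1$ with weight $(1-|u|^2)_+^{\mu+1}$.*

*Proof.* Let $K_0$ be the probability density proportional to $(1-|u|^2)_+^{\mu+\kappa}$. We first verify the Rodrigues-type formula

$$L=(-\partial)^kK_0. \tag{21}$$

Each differentiation lowers the power of $1-|u|^2$ by one and raises the degree of the polynomial factor by at most one. So the right side of (21) is $K$ times a polynomial of degree at most $\kappa$. If $Q$ is a polynomial of degree at most $p$, then $\partial^kQ$ is affine, and

$$\int Q\,(-\partial)^kK_0=\int K_0\,\partial^kQ=\partial^kQ(0).$$

These two properties characterize $L$.

(a) By (21), $\int L(u)e^{i\xi\cdot u}du=(i\xi)^k\mathcal J(|\xi|)$, where $\mathcal J$ is the normalized Bessel function

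$$\mathcal J(\rho)=\Gamma(\lambda_*)\Big(\frac2\rho\Big)^{\lambda_*-1}\mathrm J_{\lambda_*-1}(\rho)=\sum_{l\ge0}\frac{(-1)^l\rho^{2l}}{4^l\,l!\,(\lambda_*)_l}.$$

Comparing the terms of degree $q$ gives the formula for $S$. With $\Omega_0=(2\pi)^{-d}\int_{|\omega|=1}\omega^{2k}d\omega$, it follows that

$$\Omega=\frac{\Omega_0}{(2q+d)\{4^ss!\,(\lambda_*)_s\}^2}. \tag{22}$$

For any real weights $c_j$, the Fourier form of Plancherel's theorem gives

$$\Big\|\sum_jc_j\alpha_j^{-\kappa-d}L(\cdot/\alpha_j)\Big\|^2=\Omega_0\int_0^\infty\Big|\sum_jc_j\mathcal J(\alpha_j\rho)\Big|^2\rho^{2a-1}d\rho. \tag{23}$$

Weber's integral (Watson 1944, §13.24) converges absolutely at $\operatorname{Re}w=a/2$ and reads

$$\int_0^\infty\mathcal J(\rho)\rho^{2w-1}d\rho=2^{2w-1}\frac{\Gamma(\lambda_*)\Gamma(w)}{\Gamma(\lambda_*-w)}.$$

On this line $\lambda_*-w=\bar w+\mu+1$. Plancherel's theorem in $\log\rho$ therefore turns (23) into $\pi^{-1}\int|D|^2\tilde\phi\,d\tau$, where

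$$\tilde\phi(\tau)=\Omega_0\,4^{a-1}\Gamma(\lambda_*)^2\Big|\frac{\Gamma(w)}{\Gamma(w+\mu+1)}\Big|^2 .$$

This agrees with (11) for all real weights and all bandwidths. By polarization, the even functions $\phi_L$ and $\tilde\phi$ have the same cosine transform, so they are equal. Substituting $\tilde\phi$ into $V_\infty$ and using (22) gives (19).

The function $F$ is analytic on $\operatorname{Re}z\ge a/2$. There it is $O(|z|^{\lambda-\lambda_*})$, and $\lambda-\lambda_*<1/2$ by (G). On the boundary line,

$$(s+a/2)^2+\tau^2=(w+s)(a+s-w).$$

Closing the contour to the right shows that the mean of $F(a/2+i\tau)$ under the Cauchy density in (19) is $F(a+s)$. By the Cauchy–Schwarz inequality, $\mathcal E\ge1$, with equality exactly when $F$ is constant on the line. Since $|F(a/2+i\tau)|\sim|\tau|^{\lambda-\lambda_*}$, this happens exactly when $\lambda=\lambda_*$.

(b) Define

$$G_t(u)=\int P(v)\,v^{-(\kappa+d)/2}L(u/\sqrt v)\,d\Pi(v).$$

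The integral converges in $L^2$, and $\|G_t\|^2=V_t$ as in (11). When $\lambda=\lambda_*$, the density of $\Pi$ cancels the power of $v$ that comes from rescaling $K_0$. By (21), for $|u|<1$,

$$G_t(u)=\text{const}\cdot(-\partial)^k\int_{|u|^2}^1(v-|u|^2)^{\mu+\kappa}P(v)\,dv .$$

Substitute $v=|u|^2+y(1-|u|^2)$. The integral becomes $(1-|u|^2)^{\mu+\kappa+1}$ times a polynomial of degree at most $2t$ in $u$. So $G_t$ is $(1-|u|^2)_+^{\mu+1}$ times a polynomial of degree at most $\kappa+2t$.

If $Q$ is homogeneous of degree $l\le\kappa+2t+1$, then

$$\int G_tQ=\int LQ\ \cdot\int P(v)v^{(l-\kappa)/2}d\Pi(v).$$

The first factor vanishes unless $l-\kappa$ is even and nonnegative. In that case the second factor is $1\{l=q\}$. Thus $\int G_tQ=S(\partial)Q(0)$ for all polynomials $Q$ of degree at most $\kappa+2t+1$. The form of $G_t$ and these moment conditions characterize the stated equivalent kernel. ∎

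The exponent in (20) does not depend on $s$. The same exponent is therefore efficient for $m^{(k)}(0)$ and for each bias coefficient.

Ruppert observed that two nearly equal Epanechnikov bandwidths reproduce the variance of a known kernel for the second derivative. Part (b) is an identity of the same kind for every order and dimension.

## 4 Examples

### 4.1 Univariate local linear regression

Take $d=p=1$, $\kappa=0$ and the Epanechnikov kernel. Then $a=1/2$ and $\lambda_*=5/2$. For $s=1$ we have $S(\xi)=\xi^2/10$ and $\Omega=1/(500\pi)$, which gives the formula in the Introduction.

Equally spaced bandwidths correspond to $\lambda=1/2$, for which $F(z)=1/\{z(z+1)\}$. For $\lambda=3/2$ we have $F(z)=1/(z+1)$. In both cases the integrand in (19) is rational, and integration gives Table 1.

*Table 1: The risk ratio $\mathcal E$ of ordinary least squares under the tuning (16).*

| Grid | $m(0)$ | $bc_2$ |
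|---|---|---|
| $h_j=H\,(j/J)$ | 14/5 | 22 |
| $h_j=H\,(j/J)^{1/3}$ | 6/5 | 2 |
| $h_j=H\,(j/J)^{1/5}$ | 1 | 1 |

### 4.2 A bivariate gradient

This problem partly motivated Ruppert's proposal. Take $d=2$, $\kappa=1$, $p=2$ and $\mu=1$. Then $\lambda_*=4$, and the efficient grid is $h_j=H(j/J)^{1/8}$.

Each fit has six parameters. By Theorems 1 and 4(b), for fixed $t$ their combination has the asymptotic variance of a biweight fit of degree $2t+2$, which has $(t+2)(2t+3)$ parameters.

## 5 Further Topics

### 5.1 The resulting bandwidth

In the setting of Theorems 3 and 4, take $s=1$ and $\lambda=\lambda_*$, and fix $m\in\mathcal M$ with $b_1\ne0$. The asymptotic mean squared error of $\widehat m^{(k)}(h)$ is

$$b_1^2h^4+\frac{\sigma^2(0)\|L\|^2}{nf(0)h^{2a}}.$$

Its minimizer $h_*$ is proportional to $|b_1|^{-1/(2+a)}$. Let $\widehat h$ be obtained by substituting $\widehat b_1$. Suppose that $\sigma^2(0)/f(0)$ is known, or is estimated with error $o_P(R_n^{1/2})$. The delta method gives

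$$(2+a)\,|b_1|\,R_n^{-1/2}\,(\widehat h/h_*-1)\to N(0,1).$$

The relative error is thus $n^{-1/2}$ times a power of $\log n$. This statement concerns the plug-in minimizer. It does not cover the first-local-minimum search in Ruppert's implementation.

### 5.2 Cases not covered

The tuning (16) uses $\gamma$ and $r$, and we do not study adaptation to them. The condition $r<1$ is what allows the window to shrink, so we obtain no exact constant for analytic classes. Boundary points, where the odd powers are needed, are not treated. For general kernels, and for $p\ge\kappa+2$, Theorem 3 gives the minimax rate when $S\not\equiv0$, but we do not claim the minimax constant. All results are asymptotic, and no attempt has been made to minimize the number of fits.

## 6 Conclusions

At an interior point, the empirical-bias regression can use a growing number of terms at only polynomial cost in variance. Over a Gevrey class, with a comparably smooth design density, it then estimates the bias coefficients at a nearly parametric rate. For the kernels $(1-|u|^2)_+^\mu$, degree $p\le\kappa+1$ and normal errors, the grid (20) makes ordinary least squares asymptotically minimax among all estimators.
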